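# Minimax rates in general repeated measures problems

Claude

*Autonomous unpublished manuscript*

**Summary.** We study estimation of a finite dimensional parameter when the likelihood of each unit involves a fixed number of evaluations of one unknown function. The function has Hölder smoothness $s$ in $d$ variables, the model is smooth and stably identified, and the covariate density is bounded above and below but otherwise unknown. Suppose that no single evaluation can be isolated within a unit, as in matched case–control studies, fixed effects panels and additive models with parametrically linked components. We prove that the minimax rate is then $n^{-\min(1/2,\,s/d)+o(1)}$. For linear index models of full row rank in which an evaluation can be isolated together with non-degenerate covariates, the exponent is instead $\min\{1/2,(s+\bar s)/(d+2\bar s)\}$, where $\bar s=\min(s,1)$. Thus, when $s<d/2$, eliminating cluster effects costs a power of $n$. The main tool shows that an unknown covariate density lets the function behave as if it had been chosen after the covariates were seen. For matched pairs with $s\le1$ we also find how the exponent depends on the closeness of matching.

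*Keywords*: Conditional logistic regression; Fixed effects; Graph homomorphism; Matched case–control study; Minimax lower bound; Partially linear model; Rough design

## 1. Introduction

Lin and Carroll (2006) gave one method for a large family of semiparametric models in which an unknown function $\theta$ is evaluated several times in each sampling unit. With a scalar argument and a twice differentiable $\theta$, they obtained efficient root-$n$ estimators of the parameter $\beta$. In that theory all the models behave alike.

This paper asks how well $\beta$ can be estimated when $\theta$ has any smoothness $s$ in any dimension $d$ and, as is natural for a conditional likelihood, the covariate distribution is not assumed to be smooth. The models then cease to behave alike. The first three examples below share one rate, and the fourth has another. Examples 1, 3 and 4 are among those of Lin and Carroll.

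### 1.1. Example 1

A matched set has $m\ge2$ members, exactly one of whom is a case. Under a logistic model with an unrestricted effect for each set, member $j$ is the case with conditional probability proportional to $\exp\{X_{ij}^T\beta+\theta(Z_{ij})\}$. Only differences between evaluations of $\theta$ enter the likelihood.

### 1.2. Example 2

The partially linear panel model is
$$Y_{ij}=b_i+X_{ij}^T\beta+\theta(Z_{ij})+\varepsilon_{ij},\qquad j=1,\dots,m,\tag{1}$$
with $m\ge2$ and independent standard normal errors. When $b_i$ may depend arbitrarily on the covariates, it is removed by differencing (Baltagi and Li, 2002; Henderson *et al.*, 2008).

### 1.3. Example 3

In the model of Carroll *et al.* (2002), a single response is $Y_i=\sum_{j=1}^m\beta^{j-1}\theta(Z_{ij})+\varepsilon_i$. We take $m\ge2$ and standard normal errors.

### 1.4. Example 4

Now let $b_i$ in model (1), or in its logistic counterpart, be normal with known variance and independent of the covariates. Each response then has a marginal distribution that involves just one evaluation of $\theta$. The same is true of Gaussian marginal models with known covariance (Wang, 2003; Wang *et al.*, 2005).

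Under the conditions of Section 2, all four examples allow root-$n$ estimation when $s>d/2$. Below this threshold they separate. For a Lipschitz function of four variables, the exponent of $1/n$ is $1/4$ in examples 1–3 and $1/3$ in example 4.

The closest earlier work on rates below root-$n$ concerns one evaluation per unit. Robins *et al.* (2008, 2009) developed higher order influence functions and mixture lower bounds. Their estimators gain accuracy by comparing observations that are much closer than the typical spacing $n^{-1/d}$; see also Shen *et al.* (2020). To our knowledge, two-scale differencing and the effect of a rough design when $s>1$ were first studied for a constant residual variance (Aronow and Lopatto, 2026; Dobriban *et al.*, 2026). Our rate for example 4 is of that kind, and we claim no novelty for the two-scale idea.

Our main finding is that, in examples 1–3, resolution finer than $n^{-1/d}$ gives no polynomial gain by any method. The elementary bias bound for a series estimator with nearly $n$ terms (compare Donald and Newey, 1994) has the optimal exponent. We know of no earlier determination of the minimax exponent below root-$n$ for these models.

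On the constructive side, Liu *et al.* (2017) treated doubly robust functionals without smoothness of the design. Bonhomme *et al.* (2026) constructed higher order orthogonal scores for conditional likelihoods. Their construction needs invertible nuisance information within blocks of data, which fails for single units in examples 1–3. Our estimator evaluates Taylor polynomials on independent subsamples, a device used by Koltchinskii and Li (2023); see also Chang and Kuchibhotla (2026).

Section 2 defines the model. Section 3 gives the rates and the estimators, and Section 4 returns to the examples. All proofs not given in the text are in Appendix A.

## 2. The general model

We observe $n$ independent copies of $(Y,W)$, where $W=(X,\tilde Z)$ and $\tilde Z=(Z_1,\dots,Z_m)$. Here $Z_j\in[0,1]^d$ and $X$ lies in a compact Euclidean set $\mathcal X$. Write $\theta(\tilde Z)=(\theta(Z_1),\dots,\theta(Z_m))^T$. Given $W$, the response has density $p_\eta$, where
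$$\eta=F\{X,\beta,\theta(\tilde Z)\}\in\mathbb R^r\tag{2}$$
and $F(x,\beta,v)$ is known and infinitely differentiable. All dimensions are fixed.

For $s>0$, the space $C^s$ consists of functions on $[0,1]^d$ with bounded derivatives up to order $\lceil s\rceil-1$, the highest of which are Hölder continuous with exponent $s-\lceil s\rceil+1$. Put $\iota=1$ if $F$ is unchanged when the same constant is added to every $v_j$, and $\iota=0$ otherwise.

*Condition 1.* The map $\eta\mapsto p_\eta$ from $\mathbb R^r$ to $L^1$ is one-to-one and infinitely differentiable, with one-to-one derivative. It is locally Lipschitz in Hellinger distance.

*Condition 2.* We have $\beta\in\mathcal B$ and $\theta\in\Theta$, where $\mathcal B\subset\mathbb R^p$ is compact, $\Theta\subset C^s$ is bounded, and both have non-empty interior. The law of $W$ belongs to
$$\mathcal Q=\{Q:\Gamma^{-1}\le dQ/dQ_0\le\Gamma\}.$$
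Here $\Gamma>1$, and $Q_0$ is a law under which $\tilde Z$ has a density bounded away from zero and infinity. Expectation under $Q_0$ is written $E_0$.

*Condition 3.* There is $c>0$ such that, for all $(\beta,\theta)\in\mathcal B\times\Theta$, all $\beta'$ within distance $c$ of $\mathcal B$ and all bounded measurable $\theta'$,
$$E_0\big|F\{X,\beta',\theta'(\tilde Z)\}-F\{X,\beta,\theta(\tilde Z)\}\big|^2+\iota\Big\{\int(\theta'-\theta)\Big\}^2\ge c\Big\{|\beta'-\beta|^2+\int(\theta'-\theta)^2\Big\}.$$

Condition 3 says that the problem is well posed, so slow rates cannot be attributed to weak identification. The minimax risk is
$$\mathcal R_n=\inf_{\hat\beta}\ \sup_{\mathcal B\times\Theta\times\mathcal Q}E|\hat\beta-\beta|.$$

We call the problem *inseparable* if, for all $x\in\mathcal X$, $\beta\in\mathcal B$ and $v$, the $r\times m$ matrix $\partial F/\partial v$ has rank $r$ after any one column is deleted.

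A *linear index* problem has
$$F(X,\beta,v)=X\beta+Av,\tag{3}$$
where $X$ is $r\times p$ and $A$ is a known matrix of rank $r$. If deleting column $j$ lowers the rank of $A$, then some vector $w$ satisfies $w^TAv=v_j$ for all $v$. We then call the problem *separable* and say that $w$ *isolates* evaluation $j$. Every linear index problem is either separable or inseparable.

## 3. Minimax rates: results and methods

### 3.1. Result 1: inseparable problems

*Suppose that conditions 1–3 hold and that the problem is inseparable. Then, for all $s>0$ and $d\ge1$,*
$$\mathcal R_n=n^{-\min(1/2,\ s/d)+o(1)}.\tag{4}$$
*If $s>d/2$, then $\mathcal R_n\asymp n^{-1/2}$.*

The proof is in Appendices A.1–A.3 and A.5.

### 3.2. Result 2: separable problems

*Suppose that conditions 1–3 hold in a linear index problem. Suppose that some $w$ isolates an evaluation $j$ and that $E\{\mathrm{cov}(X^Tw\mid Z_j)\}$ is positive definite under $Q_0$. Then, with $\bar s=\min(s,1)$,*
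$$\mathcal R_n=n^{-\min\{1/2,\ (s+\bar s)/(d+2\bar s)\}+o(1)}.\tag{5}$$
*If $s>d/2$, then $\mathcal R_n\asymp n^{-1/2}$.*

The proof is in Appendices A.4–A.6.

*Remark 1.* Rate (5) is polynomially faster than rate (4) exactly when $s<d/2$. Neither exponent depends on $m$ or on the family $p_\eta$.

*Remark 2.* The lower bounds are local. They hold in every neighbourhood of every interior point of $\mathcal B\times\Theta$, for each coordinate of $\beta$, and for $\Gamma$ arbitrarily close to 1.

### 3.3. Why the rates differ

The following description is informal. Divide $[0,1]^d$ into cubes of side $h$, and regard each matched pair as an edge joining the cubes that contain its two members. If $h$ is well below $n^{-1/d}$, the graph is a forest of small trees. On a tree, any numbers attached to the edges are differences of numbers attached to the vertices. A change in $\beta$ of order $h^s$ can therefore be absorbed by changing $\theta$. In a separable problem this fails as soon as two units have their isolated evaluations in the same cube.

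This does not yet give a lower bound. The absorbing function depends on the observed graph, whereas $\theta$ must be fixed before sampling. We close the gap by attaching hidden labels to small regions. The labels determine both the covariate density and the prior law of $\theta$. Lemma 1 shows that the posterior moments of $\theta$ on all small connected configurations can then be adjusted independently. We choose them to imitate the absorbing function.

### 3.4. Estimation

Fix $0<\epsilon<1/2$. If $\iota=1$, replace each $\theta\in\Theta$ by $\theta-\int\theta$, which changes neither the model nor condition 3.

*Step 1: pilot.* There is a bounded vector statistic $S(Y)$ whose mean $\mu(\eta)$ satisfies
$$|\mu(\eta)-\mu(\eta')|\ge c|\eta-\eta'|\tag{6}$$
on a ball containing all possible indices well inside it. Using a third of the units, fit $S(Y)$ to $\mu(\eta)$ by least squares over a finite net in $\mathcal B\times\Theta$. Appendix A.5 shows that the fit $(\tilde\beta,\tilde\theta)$ has, with high probability, uniform error at most $n^{-c_0}$ for some $0<c_0<\min\{1,s/(2d)\}$. Put $J=\lceil1/c_0\rceil$. The pilot is held fixed from now on.

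Write $\nu=(\beta,v)$, $\tilde\nu=(\tilde\beta,\tilde\theta(\tilde Z))$ and $\dot F=\partial F(X,\tilde\nu)/\partial\nu$. Consider the working residual $(\dot\mu^T\dot\mu)^{-1}\dot\mu^T\{S(Y)-\mu\}$ evaluated at $\eta=F(X,\nu)$, where $\dot\mu=\partial\mu/\partial\eta$. Let $R^{(j)}$ be its $j$th derivative in $\nu$ at $\tilde\nu$, and define
$$R(\nu^1,\dots,\nu^J)=\sum_{j=0}^J\frac1{j!}R^{(j)}[\nu^1-\tilde\nu,\dots,\nu^j-\tilde\nu].$$
This is affine in each argument.

*Step 2: a population iteration.* Divide $[0,1]^d$ into $k\asymp n^{1-\epsilon}$ equal cubes. Let $V$ consist of pairs $\xi=(\beta,g)$, where $g$ is a polynomial of degree at most $\lceil s\rceil-1$ on each cube, and put $\|\xi\|^2=|\beta|^2+\int g^2$. Let $\mathcal E\xi=(\beta,g(\tilde Z))$, with adjoint $\mathcal E^*$, and let $\mathcal I\xi=\iota\,(0,\int g)$. Define
$$G=E(\mathcal E^*\dot F^T\dot F\mathcal E)+\mathcal I,\qquad
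\Psi(\xi^1,\dots,\xi^J)=E\{\mathcal E^*\dot F^TR(\mathcal E\xi^1,\dots,\mathcal E\xi^J)\}-\mathcal I\xi^1 .$$
Let $\xi_1$ be the projection of the pilot on $V$. With a small constant $\gamma>0$ and $L_n=\lceil\log^2n\rceil$, put
$$\xi_{t+1}=\xi_t+\gamma\sum_{l=0}^{L_n-1}(I-\gamma G)^l\,\Psi(\xi_t,\dots,\xi_t).\tag{7}$$

*Step 3: unbiased evaluation.* Put $\hat\xi_1=\xi_1$. To obtain $\hat\xi_{t+1}$, first compute $J$ independent copies $\hat\xi^1,\dots,\hat\xi^J$ of $\hat\xi_t$ on disjoint sets of units. Let $\hat\Psi$ be $\Psi(\hat\xi^1,\dots,\hat\xi^J)$ with the expectation replaced by an average over $\lfloor c_1n\rfloor$ new units. Starting from $y_0=0$, run
$$y_l=(I-\gamma\hat G_l)y_{l-1}+\gamma\hat\Psi,\qquad l=1,\dots,L_n,\tag{8}$$
where $\hat G_l$ is the empirical version of $G$ on $\lfloor c_1n/(L_n-l+1)^2\rfloor$ new units. Return $\hat\xi_{t+1}=\hat\xi^1+y_{L_n}$.

The recursion up to $t=J$ has bounded depth, so there are enough units if $c_1$ is small. The estimator for result 1 is the parametric part $\hat\beta_J$ of $\hat\xi_J$.

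*Step 4: close pairs.* This step is used only for result 2 with $s<d/2$. Subdivide the cubes into $k'\asymp n^{1+(d-2s)/(d+2\bar s)}$ equal small cubes in total. Take $N\asymp n$ new units and $J$ new independent copies of $\hat\xi_J$. Put $U_i=X_i^Tw$ and $\hat r_i=w^TR_i(\mathcal E_i\hat\xi^1,\dots,\mathcal E_i\hat\xi^J)$. Define
$$(\hat\Sigma,\hat u)=\frac{k'}{N(N-1)}\sum(U_i-U_{i'})(U_i^T,\hat r_i),$$
where the sum is over $i\ne i'$ with $Z_{ij}$ and $Z_{i'j}$ in the same small cube. The estimator is $\hat\beta_J+\hat\Sigma^{-1}\hat u$, with the correction omitted if $\hat\Sigma$ is singular.

Both estimators are finally projected on a ball containing $\mathcal B$.

## 4. Examples

### 4.1. Checking the conditions

In a linear index problem, condition 3 holds if
$$E_0|\{X-E_0(X\mid\tilde Z)\}b|^2>0\quad\text{for all }b\ne0.\tag{9}$$
Indeed, condition (9) gives $E_0|Xb+Ag(\tilde Z)|^2\ge c|b|^2$. The left side therefore also bounds a multiple of $E_0|Ag(\tilde Z)|^2$. Under the uniform law, which is comparable with the law of $\tilde Z$,
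$$E|Ag(\tilde Z)|^2=\mathrm{tr}(A^TA)\int\Big(g-\int g\Big)^2+|A\mathbf 1|^2\Big(\int g\Big)^2,$$
and $\iota=1$ exactly when $A\mathbf 1=0$.

In examples 1, 2 and 4, suppose that the stacked covariates $(X_{i1},\dots,X_{im})$ have non-singular expected conditional covariance given $\tilde Z_i$. Then condition (9) holds, as does the covariate condition of result 2 in example 4.

Examples 1 and 2 have $A=(I_{m-1},-\mathbf 1)$ and multinomial or normal responses. They satisfy condition 1 and are inseparable, so rate (4) applies. No fixed number of additional controls improves the exponent. In example 2 the undifferenced data do not help either. One may take $b_i=-m^{-1}\sum_j\{X_{ij}^T\beta+\theta(Z_{ij})\}$, which makes the mean response pure noise, independent of the differences.

Example 4 has $A=I_m$. Each marginal mean has positive derivative in its own index, which gives the injectivity in condition 1. Rate (5) applies.

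In example 3, let $\mathcal B$ be an interval in $(0,\infty)$, and let the variance of $\theta$ under the uniform law be bounded below on $\Theta$. The problem is inseparable, because $\partial F/\partial v=(1,\beta,\dots,\beta^{m-1})$. Under the uniform law, the variance of the difference in condition 3 is at least $\mathrm{var}(\theta'-\theta)+\mathrm{var}(\beta'\theta'-\beta\theta)$. This controls $\beta'-\beta$, since
$$|\beta'-\beta|\,\mathrm{sd}(\theta)\le\mathrm{sd}(\beta'\theta'-\beta\theta)+\beta'\,\mathrm{sd}(\theta'-\theta).$$
The mean of the difference then controls $\int(\theta'-\theta)$, since $\sum_j\beta'^{\,j-1}\ge1$. Rate (4) applies.

### 4.2. Result 3: close matching

Pairs that share an unrestricted stratum effect may also be matched approximately on $Z$. Consider
$$\mathrm{logit}\,\mathrm{pr}(Y=1\mid W)=\beta X+\theta(Z_1)-\theta(Z_2),\qquad X=\pm1 .$$
Divide $[0,1]^d$ into cubes of side $t_n=1/\lceil n^\alpha\rceil$. Under $Q_0$, choose one cube uniformly, draw $Z_1$ and $Z_2$ independently and uniformly from it, and let $X$ be an independent fair sign. Define $\mathcal B$, $\Theta$ and $\mathcal Q$ as in condition 2, using this $Q_0$.

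*If $s\le1$, $s<d/2$ and $0\le\alpha\le1/(2s)$, then*
$$\mathcal R_n=n^{-\max\{s/d,\ s(1+\alpha d)/(2s+d)\}+o(1)}.\tag{10}$$

Closer matching thus leaves the exponent unchanged until $\alpha>2s/d^2$. The exponent of the separable problem is reached at $\alpha=1/d$, and the exponent $1/2$ at $\alpha=1/(2s)$. The proof in Appendix A.7 uses an explicit estimator that counts cycles of pairs.

## 5. Discussion

For the problems studied here, the possibility of isolating an evaluation has no effect on the rate when $s>d/2$ and changes its exponent when $s<d/2$. In the latter range, the choice between fixed and random cluster effects changes the power of $n$.

The results have several limits. We have not identified the factors $n^{o(1)}$, and for $s>d/2$ we claim the root-$n$ order but not efficiency. The lower bounds use rough covariate densities and do not apply to a design that is known or smooth. The estimator of Section 3.4 is designed to prove attainability and splits the sample too freely for routine use. Unknown variance components, separable problems with non-linear $F$, and matrices $A$ of rank less than $r$ are not covered.

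## Appendix A: Technical arguments

Constants $c$ and $C$ may depend on $\epsilon$ and on the model, but not on $n$ or on $(\beta,\theta,Q)$. Statements are for large $n$.

### A.1. Preliminaries for the lower bounds

Fix an interior point $(\beta_0,\theta_0)$ and a unit vector $e$. Suppose that two priors put $\beta$ at $\beta_0$ and at $\beta_1=\beta_0+\Delta e$, and give marginal laws $P^0$ and $P^1$ for the sample. Le Cam's inequality gives
$$\mathcal R_n\ge\Delta\{1-\mathrm{TV}(P^0,P^1)\}/2,\tag{11}$$
where TV is total variation distance. Point masses and the Hellinger bound in condition 1 give $\mathcal R_n\ge cn^{-1/2}$. The other bounds use priors that match moments, an idea found in Lepski *et al.* (1999).

Fix $\epsilon>0$, put $\tau=n^{-\epsilon}$, and let $h$ satisfy $nh^d\le\tau$. Put $\delta=\tau h^s$. In the lower bound proofs $J=L=\lceil2/\epsilon\rceil$, so that $\delta^J\le\tau^J\le n^{-2}$.

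*Sites and components.* Take a smooth $\varphi\ge0$, supported in $(-1,1)^d$, whose integer translates sum to 1. Put $\varphi_a(z)=\varphi(z/h-a)$ for $a\in\mathbb Z^d$. The *sites* of $z$ are the elements of $\lfloor z/h\rfloor+\{0,1\}^d$, in a fixed order. They include every $a$ with $\varphi_a(z)\neq0$. Each unit thus has an ordered list of $q=m2^d$ sites.

Two sample points $Z_{ij}$ are *near* if they share a site. A *cluster* is a connected class of points under this relation. Form a bipartite multigraph of units and clusters, with one link for each point. Its connected parts are the *components*.

A component with more than $L$ units contains $L+1$ units connected by nearness. The units are independent and their marginal densities are bounded, so a union bound over spanning trees gives
$$\mathrm{pr}(\text{some component has more than }L\text{ units})\le Cn(nh^d)^L\le C/n.\tag{12}$$

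A component with $l$ units that is not a tree has at most $lm-l$ clusters. Its $lm$ points then contain a forest of $l$ near pairs. These points have a bounded joint density, so a specified forest has probability at most $Ch^{dl}$. Hence the number $N_{\rm cyc}$ of components that have at most $L$ units and are not trees satisfies
$$E(N_{\rm cyc})\le C\sum_{l=1}^L(nh^d)^l\le Cnh^d.\tag{13}$$

*Removing the normalizing constant.* Let $\lambda$ have a discrete law $\pi$, and let $\psi_\lambda(W)$ take values in $[\Gamma^{-1/2},\Gamma^{1/2}]$. Then $dQ_\lambda=\psi_\lambda\,dQ_0/E_0\psi_\lambda$ defines a member of $\mathcal Q$. Give $\lambda$ prior probabilities proportional to $\pi(\lambda)(E_0\psi_\lambda)^n$. Its posterior probabilities given all the covariates are then proportional to
$$\pi(\lambda)\prod_{i=1}^n\psi_\lambda(W_i).\tag{14}$$
Below, "posterior" always means conditional on the covariates alone.

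### A.2. Independence of small patterns

Fix a finite set of colours. A *pattern* $H$ has a finite set of vertices and between 1 and $L$ edges. Each edge $i$ has a colour $\sigma_i$ and an ordered list of $q$ vertices. Repeated vertices and repeated edges are allowed. Each vertex $a$ lies in some edge and has an exponent $j_a\in\{0,\dots,J\}$. Let $\mathcal H$ be the finite set of isomorphism classes of connected patterns in which some exponent is positive.

Given a finite label set $\Lambda$, functions $\psi_\sigma:\Lambda^q\to\mathbb R$ and functions $M_1,\dots,M_J:\Lambda\to\mathbb R$, put $M_0=1$ and
$$t_H(\psi,M)=E\Big\{\prod_i\psi_{\sigma_i}(\lambda_{[i]})\prod_aM_{j_a}(\lambda_a)\Big\}.$$
Here the labels $\lambda_a$ are independent and uniform on $\Lambda$, and $\lambda_{[i]}$ is the list of labels on edge $i$.

*Lemma 1.* There is a finite $\Lambda$ such that, for a dense set of $(\psi,M)$, the derivative of $M\mapsto(t_H)_{H\in\mathcal H}$ is onto.

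The argument adapts the independence of connected subgraph densities due to Erdős *et al.* (1979). Here only the vertex weights are allowed to move.

*Proof.* Replace $t_H$ by the unnormalized sum $T_H$ over labellings, which does not change the rank. Regard $T_H$ as a polynomial in the values of $\psi$ and $M$.

First take $|\Lambda|=qL$. We claim that the $T_H$ are linearly independent. In a non-trivial combination, choose $H$ with the most vertices among patterns with non-zero coefficient, and label its vertices injectively. The resulting monomial displays every label used, every coloured edge with its multiplicity, and every positive exponent. A pattern with no more vertices can produce this monomial only through an injective labelling, and is then isomorphic to $H$. So the monomial does not cancel.

Every $T_H$ vanishes when $M_1=\dots=M_J=0$. Hence no non-trivial combination has identically zero gradient in $M$. It follows that the vectors $(\partial T_H/\partial M_j(\lambda))_{H\in\mathcal H}$ span $\mathbb R^{\mathcal H}$ as $(\psi,M,j,\lambda)$ varies. Choose a basis from among them.

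Now take the disjoint union of the corresponding label sets, with their values of $\psi$ and $M$, and put $\psi_\sigma=0$ on lists that meet more than one set. Because $H$ is connected, $T_H$ is the sum of its values on the separate sets. The derivative is therefore onto at this point. Some maximal minor is thus a non-zero polynomial in $(\psi,M)$, and it is non-zero on a dense set. ∎

### A.3. Proof of result 1: lower bound

Let $\Delta=\delta\tau$, and consider
$$\theta=\theta_0+\delta\sum_a\vartheta_a\varphi_a,\qquad|\vartheta_a|\le1 .$$
The perturbation has $C^s$-norm $O(\tau)$, so $\theta\in\Theta$.

*Step 1: absorption in one unit.* Let $A_j$ be $\partial F(x,\beta_0,v)/\partial v$ with column $j$ replaced by zero, and let $e_j$ be the $j$th basis vector of $\mathbb R^m$. Consider the equation
$$F(x,\beta_0+be,\ v+ce_j+A_j^Ty)=F(x,\beta_0,v)\tag{15}$$
for $y\in\mathbb R^r$. At $b=c=0$ and $y=0$, its derivative in $y$ is $A_jA_j^T$, which is invertible by inseparability. The implicit function theorem gives a solution for small $(b,c)$, with bounded derivatives of each order, uniformly for $x\in\mathcal X$ and bounded $v$. Put $T_j(x,v;b,c)=ce_j+A_j^Ty$. Its $j$th coordinate is $c$, and $T_j(x,v;0,0)=0$.

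Let $\bar T_j$ be the Taylor polynomial of $T_j$ of degree $J$ in $(v,b,c)$ about $(\theta_0(\tilde Z),0,0)$. Every monomial in it contains $b$ or $c$. Let $\phi(W)$ list the Taylor coefficients for all $j$, together with the $q$ values $\varphi_a(Z_j)$ at the sites of the unit. This is a bounded vector of fixed length.

*Step 2: absorption on a tree.* In a tree component with at most $L$ units, choose a root cluster uniformly at random and give it shift 0. Work outwards from the root. Suppose that unit $i$ is entered through its point $j$, whose cluster has shift $c$. Give the clusters of its $m$ points the shifts
$$\delta^{-1}\bar T_j\{X_i,\theta(\tilde Z_i);\delta\tau,\delta c\}.$$
No conflict arises, because the component is a tree. Let $c_a$ be the shift of the cluster to which site $a$ belongs. On components that are not trees, put $c_a=0$.

Replacing $\vartheta_a$ by $\vartheta_a+c_a$ changes $\theta$ at each sample point by $\delta$ times the shift of its cluster. By equation (15), this replacement together with $\beta_0\to\beta_1$ changes the index of a unit in a tree by $O(\delta^{J+1})$. It changes any other index by $O(\Delta)$.

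By induction along the tree, $c_a$ is a polynomial in $\vartheta$ and the vectors $\phi(W_i)$. Its degree is at most a constant $D_0\ge1$ and its coefficients are $O(\tau)$. For given $n$, the polynomial depends only on the root and on the pattern formed by the site lists.

Put $\kappa=\tau^{1/(2D_0)}$ and $u_i=\kappa\phi(W_i)$. As a polynomial in $(u,\vartheta)$, $c_a$ has coefficients $O(\tau^{1/2})$. Put $D=2D_0J$, so that $\kappa^D\le n^{-2}$.

*Step 3: the priors.* Apply lemma 1 with colours equal to the multi-indices $\sigma$ of degree at most $D$ in the coordinates of $u_i$. Choose $(\psi,M)$, independently of $n$, with three properties:

(a) the derivative in lemma 1 is onto;

(b) $\psi_0$ takes values in $(\Gamma^{-1/2},\Gamma^{1/2})$;

(c) each vector $(M_1(\lambda),\dots,M_J(\lambda))$ is interior to the set of moment vectors of laws on $[-1,1]$.

Properties (b) and (c) define a non-empty open set, so this is possible. Let $\Pi_\lambda$ be a law on $[-1,1]$ with these moments.

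Give every site a label, let $\pi$ be the uniform law on labellings, and put
$$\psi_\lambda(W_i)=\sum_\sigma\psi_\sigma(\lambda_{[i]})u_i^\sigma .$$
Since $\kappa\to0$, construction (14) applies. We use it under both priors, so the covariates have the same law under $P^0$ and $P^1$. Under prior 0, $\beta=\beta_0$ and the $\vartheta_a$ are independent given $\lambda$, with laws $\Pi_{\lambda_a}$.

For a connected pattern of at most $L$ site lists with exponents $(j_a)$, consider the following polynomial in the $u_i$:
$$\Phi(u)=E\Big[\prod_i\Big\{\sum_\sigma\psi_\sigma(\lambda_{[i]})u_i^\sigma\Big\}\prod_a\{\vartheta_a+c_a(u,\vartheta)\}^{j_a}\Big].\tag{16}$$
The expectation is over uniform labels, $\vartheta_a\sim\Pi_{\lambda_a}$ and the random root. For the pattern $H$ obtained by assigning colours $\sigma_i$, let $t'_H$ be the coefficient of $\prod_iu_i^{\sigma_i}$ in $\Phi$.

Step 2 commutes with renaming units and sites, so $t'_H$ depends only on the isomorphism class of $H$. Also $t'_H=t_H(\psi,M)+O(\tau^{1/2})$. By property (a) and the inverse function theorem, there is $M'=M+o(1)$ with
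$$t_H(\psi,M')=t'_H\quad\text{for all }H\in\mathcal H .\tag{17}$$
By property (c), $M'(\lambda)$ is the moment vector of a law $\Pi'_\lambda$ on $[-1,1]$. Under prior 1, $\beta=\beta_1$ and the $\vartheta_a$ are independent given $\lambda$, with laws $\Pi'_{\lambda_a}$.

*Step 4: comparison.* Fix covariates for which all components have at most $L$ units. By expression (14), both posteriors factorize over components. On a component they have the same normalizing constant, which is at least $\Gamma^{-L/2}$.

Up to that constant, the posterior moment of $\prod_a(\vartheta_a+c_a)^{j_a}$ under prior 0 is $\Phi(u)$. By equation (17), the posterior moment of $\prod_a\vartheta_a^{j_a}$ under prior 1 is the same polynomial without its terms of degree greater than $D$ in some $u_i$. Since $\Phi$ has bounded degree and coefficients, the two moments differ by $O(\kappa^D)=O(n^{-2})$.

Define an auxiliary law $P^*$ for the responses as follows. Draw $\vartheta$ from posterior 0, apply the shifts with independently chosen roots, and use $\beta_1$. At $\beta_1$, the joint response density of one component is a polynomial of degree $J$ in $\vartheta$ with coefficients bounded in $L^1$, plus a remainder that is $O(\delta^{J+1})$ in $L^1$. Hence $P^1$ and $P^*$ differ by $O(n^{-2})$ on each component. Both factorize over components, so their conditional total variation distance is $O(n^{-1})$.

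By step 2, convexity and the subadditivity of squared Hellinger distance for products, the conditional distance between $P^*$ and $P^0$ is at most $C(n\delta^{2J+2}+\Delta^2N_{\rm cyc})^{1/2}$. Averaging over the covariates and using bound (12),
$$\mathrm{TV}(P^0,P^1)\le o(1)+C\Delta\{\sup_QE(N_{\rm cyc})\}^{1/2}.\tag{18}$$

Take $h=n^{-(1+\epsilon)/d}$. Bounds (11), (13) and (18) give $\mathcal R_n\ge\tfrac13n^{-s(1+\epsilon)/d-2\epsilon}$. Since $\epsilon$ is arbitrary, the lower bound follows. ∎

### A.4. Proof of result 2: lower bound

Here the shifts depend on fine distances between points, but they involve one site at a time.

For a function $\Phi$ on a product space $\mathcal T^l$, let $\|\Phi\|_\otimes$ be the infimum of $\sum_i|a_i|$ over countable representations $\Phi=\sum_ia_if_{i1}\otimes\dots\otimes f_{il}$ with measurable factors bounded by 1. This norm is submultiplicative under pointwise products. Let $\Pi$ be uniform on $[-1,1]^{N}$.

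*Lemma 2.* Fix $L',J,N$ and $0<\epsilon_1<1$. Let $c_l:\mathcal T^l\to\mathbb R^N$, $1\le l\le L'$, be symmetric functions whose coordinates have norm less than a sufficiently small constant depending only on these four numbers. Then there are a discrete law $\pi$ on functions $f$ with $|f-1|\le\epsilon_1$, and laws $\Pi_f$ on $[-1,1]^N$, such that
$$\sum_f\pi(f)f^{\otimes l}(t)\int P\,d\Pi_f=\sum_f\pi(f)f^{\otimes l}(t)\int P\{\vartheta+c_l(t)\}\,\Pi(d\vartheta)\tag{19}$$
for all $1\le l\le L'$, all $t\in\mathcal T^l$ and all polynomials $P$ of degree at most $J$.

*Proof.* We first show that symmetric functions $\Phi_1,\dots,\Phi_{L'}$ can be written simultaneously as $\Phi_l=\sum_f\zeta(f)f^{\otimes l}$, with $|f-1|\le\epsilon_1$ and $\sum_f|\zeta(f)|\le C\max_l\|\Phi_l\|_\otimes$.

By polarization it suffices to treat $\Phi_l=g^{\otimes l}$ for one $l$, with $|g|\le1$ and the other functions zero. The coefficient of $x^0y^l$ in $(x+yg)^{\otimes l'}$ is $g^{\otimes l}$ if $l'=l$, and zero otherwise. On polynomials of degree at most $L'$, taking this coefficient is a finite linear combination of evaluations at points in any fixed neighbourhood of $(1,0)$. This proves the claim.

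For each $f$ and each non-constant monomial $P$ of degree at most $J$, let $\zeta_{f,P}$ represent the functions
$$f^{\otimes l}\int\{P(\vartheta+c_l)-P(\vartheta)\}\,\Pi(d\vartheta).$$
Choose $\epsilon_2>0$ such that any changes of size at most $\epsilon_2$ to these moments of $\Pi$ are realized by a law on $[-1,1]^N$. If the norms of the $c_l$ are sufficiently small, the positive kernel $K(f,\cdot)=\epsilon_2^{-1}\sum_P|\zeta_{f,P}|$ has mass at most $1/2$ for every $f$.

Let $\pi$ be proportional to $\sum_{i\ge0}K^i(1,\cdot)$, so that $\pi K\le\pi$. Then $\zeta_P=\sum_f\pi(f)\zeta_{f,P}$ satisfies $|\zeta_P|\le\epsilon_2\pi$. Choose $\Pi_f$ with $\int P\,d\Pi_f=\int P\,d\Pi+\zeta_P(f)/\pi(f)$. This gives equation (19). ∎

Assume that $s<d/2$, and put $L'=mL$. Define $(x_{i1},\dots,x_{im})^T=A^T(AA^T)^{-1}X_ie$. A change $\Delta e$ in $\beta$ is absorbed by subtracting $\Delta x_{ij}$ from each $\theta(Z_{ij})$. Consider
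$$\theta(z)=\theta_0(z)+\delta\sum_a\varphi_a(z)\vartheta_a(z/h-a),$$
where $\vartheta_a$ is now a polynomial of degree less than $L'$ with coefficient vector in $[-1,1]^N$. Again $\theta\in\Theta$.

At each of its sites $a$, give the point $Z_{ij}$ the mark $t=(Z_{ij}/h-a,x_{ij})$. Put $\Delta=\delta\tau\rho$, with $\rho\le1$ chosen below. For marks $(z_i,x_i)$, $i\le l$, we shall construct polynomials $c_l$ that satisfy the hypothesis of lemma 2 and
$$c_l(z_i)=-\tau\rho\,x_i\omega_i,\qquad0\le\omega_i\le1.\tag{20}$$
Let $N_{\rm bad}$ count the pairs of a point and a site, with at most $L'$ points at the site, for which $\omega_i\ne1$.

Attach independent functions $f_a\sim\pi$ to the sites. Let $\psi(W)$ be the product of the $q$ values $f_a(t)$ belonging to the unit. For small $\epsilon_1$, construction (14) applies. Under prior 0 take $\beta_0$ and $\vartheta_a\sim\Pi$. Under prior 1 take $\beta_1$ and $\vartheta_a\sim\Pi_{f_a}$.

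The posteriors factorize over sites. Outside the event in bound (12), every site has at most $L'$ points. By equation (19), posterior 1 then has the same moments up to order $J$ as posterior 0 shifted by $c_l$. Replacing one posterior by the other at a single site changes the response law by $O(\delta^{J+1})$ in total variation, by Taylor expansion in $L^1$. At most $qn$ sites are occupied.

By equation (20), the shifts absorb the change in $\beta$ exactly, except at no more than $N_{\rm bad}$ units. At those units the index changes by $O(\Delta)$. As in Appendix A.3,
$$\mathrm{TV}(P^0,P^1)\le o(1)+C\Delta\{\sup_QE(N_{\rm bad})\}^{1/2}.\tag{21}$$

*The case $s\le1$.* Take $h=n^{-2/(2s+d)}$, which satisfies $nh^d\le\tau$ for small $\epsilon$, and take $\rho=1$. Put $c_1=-\tau x_1$ and $c_l=0$ for $l\ge2$. Then $E(N_{\rm bad})\le Cn^2h^d$, so the right side of bound (21) tends to zero. The separation is $\Delta=n^{-2s/(2s+d)-2\epsilon}$.

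*The case $s>1$.* Take $h=n^{-(1+\epsilon)/d}$ and an integer $K_n$ with $\rho=2^{-K_n}\asymp n^{-(d-2s)/\{d(d+2)\}}$. Choose a smooth $\chi\ge0$, supported in an annulus, with $\sum_{k\ge0}\chi(2^ky)=1$ on $[-2,2]^d\setminus\{0\}$. Put
$$\omega_i=\sum_{\sum_jk_j\le K_n}\ \prod_{j\ne i}\chi\{2^{k_j}(z_i-z_j)\},\qquad
c_l(z)=-\tau\rho\sum_ix_i\omega_i\prod_{j\ne i}\frac{(z-z_j)^T(z_i-z_j)}{|z_i-z_j|^2}.$$
The first sum is over non-negative integers $k_j$, $j\neq i$, and terms with $\omega_i=0$ are read as zero. Equation (20) holds.

Each coordinate of $\chi(2^ky)y/|y|^2$ has the form $2^kg(2^ky)$, with $g$ smooth and compactly supported. On a fixed large torus, the Fourier coefficient of $g(2^k\cdot)$ at frequency $u$ is $O\{2^{-kd}(1+2^{-k}|u|)^{-d-1}\}$. These coefficients have bounded absolute sum. As a function of $(z_i,z_j)$, with $y=z_i-z_j$, the coordinate therefore has $\|\cdot\|_\otimes$-norm at most $C2^k$. The coefficients of $c_l$ consequently have norm at most $C\tau(K_n+1)^{L'}\to0$, and lemma 2 applies.

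If $\omega_i\ne1$, then $l\ge2$ and $\prod_{j\ne i}|z_i-z_j|\le C\rho$. For any $d'<d$, the function $|y|^{-d'}$ is locally integrable. Markov's inequality and the bounded joint density give
$$E(N_{\rm bad})\le Cn\sum_{l=2}^{L'}(nh^d)^{l-1}\rho^{d'}\le Cn\rho^{d'} .$$
Since $n^{1-2s/d}\rho^{d+2}\asymp1$, we have $\Delta^2E(N_{\rm bad})\le C\tau^4\rho^{d'-d}$. This tends to zero for $d'$ close to $d$. The separation is $\Delta\asymp n^{-(s+1)/(d+2)-\epsilon(2+s/d)}$.

In both cases, inequality (11) completes the proof on letting $\epsilon$ decrease to zero. ∎

### A.5. Proof of result 1: upper bound

This argument uses only conditions 1–3. Now $(\beta_0,\theta_0)$ denotes the true parameter.

*The pilot.* On a closed ball, consider the difference quotients $(p_\eta-p_{\eta'})/|\eta-\eta'|$ together with the derivatives of $p_\eta$ in unit directions. By condition 1 they form a compact subset of $L^1$ that does not contain zero. Finitely many bounded functions therefore separate this set from zero, which gives inequality (6).

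Take a net of uniform radius $n^{-s/(2d)}$ in $\mathcal B\times\Theta$. By the usual entropy bound for Hölder balls, the logarithm of its size can be taken to be $O(n^{1/2})$. By Hoeffding's inequality, the least squares fit has excess risk $O(n^{-1/4}+n^{-s/d})$, except with probability $O\{\exp(-n^{1/2})\}$. Inequality (6) and condition 3 give the same bound for the squared error in $\|\cdot\|$. On bounded subsets of $C^s$ we have $\sup|g|\le C(\int g^2)^{\bar s/(2\bar s+d)}$. The uniform error is thus at most $n^{-c_0}$ for some $c_0>0$.

The exceptional event contributes negligibly to the risk. We condition on a pilot outside it.

*Stability.* Let $\|\xi\|_\infty$ be the maximum of $|\beta|$ and of $(k\int_Bg^2)^{1/2}$ over the cubes $B$. On $V$ this is equivalent to the supremum norm, uniformly in $k$. Differentiating condition 3 at the pilot gives $cI\le G\le CI$.

Write $G=\mathcal D+\mathcal K$. Here $\mathcal D$ is the identity on $\beta$, and on $g$ it collects the terms in which the same $Z_j$ appears twice. Thus $\mathcal D$ is block diagonal over cubes. Bounded joint densities give
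$$|\langle\xi',\mathcal K\xi\rangle|\le C\Big(|\beta'|+\int|g'|\Big)\Big(|\beta|+\int|g|\Big).$$
Hence $\|\mathcal K\xi\|_\infty\le C\|\xi\|$. Also, for $\xi=(0,g)$ supported on one cube, $|\langle\xi,\mathcal K\xi\rangle|\le C\|\xi\|^2/k$. Every block of $\mathcal D$ therefore has eigenvalues between two positive constants.

Put $\mathcal M=I-\gamma G$. For small $\gamma$ there is $\varrho\in(0,1)$ with $\|\mathcal M\|\le\varrho$ and $\|I-\gamma\mathcal D\|_\infty\le\varrho$. The identity
$$\mathcal M^l=(I-\gamma\mathcal D)^l-\gamma\sum_{i<l}(I-\gamma\mathcal D)^{l-1-i}\mathcal K\mathcal M^i$$
then yields
$$\|\mathcal M^l\|_\infty\le C(l+1)\varrho^l.\tag{22}$$

*The population iteration.* Put $\nu_0=(\beta_0,\theta_0(\tilde Z))$. For $|\nu-\nu_0|\le Cn^{-c_0}$, Taylor's theorem gives
$$E\{R(\nu,\dots,\nu)\mid W\}=F(X,\nu_0)-F(X,\nu)+O(|\nu-\nu_0|^2+n^{-1}).\tag{23}$$
Let $\xi^*$ be the projection of $(\beta_0,\theta_0)$ on $V$. Its uniform error is $O(k^{-s/d})$, and $\mathcal I\xi^*=0$. For any bounded vector function $\zeta$ of a unit, $\|E(\mathcal E^*\zeta)\|_\infty\le C\sup|\zeta|$. So, when $\|\xi-\xi^*\|_\infty\le Cn^{-c_0}$,
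$$\|\Psi(\xi,\dots,\xi)-G(\xi^*-\xi)\|_\infty\le C(n^{-c_0}\|\xi-\xi^*\|_\infty+k^{-s/d}+n^{-1}).$$
By equations (7) and (22), the right side with $\xi=\xi_t$ also bounds $\|\xi_{t+1}-\xi^*\|_\infty$, after enlarging $C$. Since $Jc_0\ge1$,
$$\|\xi_J-\xi^*\|_\infty\le C(k^{-s/d}+n^{-1}).\tag{24}$$

*The sample iteration.* Call $\hat\xi$ a *surrogate* for $\xi$ if
$$E\hat\xi=\xi,\qquad E\|\hat\xi\|_\infty^2\le C,\qquad\mathrm{var}\langle a,\hat\xi\rangle\le C\|a\|^2/n\quad(a\in V).$$
We prove by induction that $\hat\xi_t$ is a surrogate for $\xi_t$, for $t\le J$. This is clear for $t=1$.

Let $\bar\zeta$ be the centred average of $\mathcal E^*\zeta$ over $N\ge n/\log^5n$ units, with $|\zeta|\le1$. In an orthonormal basis of functions supported on single cubes, each coordinate of $k^{1/2}\mathcal E^*\zeta$ is bounded by $Ck$ and has variance at most $Ck$. Bernstein's inequality and a union bound give the first of the bounds
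$$E\|\bar\zeta\|_\infty^2\le Ck\log n/N=o(1),\qquad\mathrm{var}\langle a,\bar\zeta\rangle\le C\|a\|^2/N.\tag{25}$$
The second follows from $E|\mathcal Ea|^2\le C\|a\|^2$.

Suppose that $\hat\xi^1,\dots,\hat\xi^J$ are independent surrogates for $\xi_t$. Since $R$ is affine in each argument, $\hat\Psi$ has mean $\Psi(\xi_t,\dots,\xi_t)$. Moreover $|R|\le C\prod_j(1+\|\hat\xi^j\|_\infty)$, and this product has a bounded second moment. Bounds (25) therefore control both $E\|\hat\Psi\|^2_\infty$ and the expected conditional variance of $\langle a,\hat\Psi\rangle$.

As a function of one $\hat\xi^j$, the conditional mean of $\langle a,\hat\Psi\rangle$ is affine, with slope of norm at most $C\|a\|\prod_{j'\ne j}(1+\|\hat\xi^{j'}\|_\infty)$. The Efron–Stein inequality bounds its variance by $C\|a\|^2/n$. So $\hat\Psi$ is a surrogate.

Recursion (8) gives
$$y_l=\gamma\sum_{i<l}\mathcal M^i\hat\Psi+\sum_{i=1}^l\mathcal M^{l-i}\varepsilon_i,\qquad\varepsilon_i=\gamma(G-\hat G_i)y_{i-1},$$
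and the $\varepsilon_i$ are martingale differences. By bounds (22) and (25), the quantity $B_n=\max_l(E\|y_l\|^2_\infty)^{1/2}$ satisfies $B_n\le C+o(1)B_n$, and so is bounded. At $l=L_n$, the martingale part of $\langle a,y_l\rangle$ has variance at most
$$C\|a\|^2\sum_{i\ge0}\varrho^{2i}(i+1)^2/n\le C\|a\|^2/n .$$
Thus $y_{L_n}$ is a surrogate for the increment in equation (7), which completes the induction.

Together with bound (24), this gives risk $O(n^{-1/2}+n^{-(1-\epsilon)s/d})$. That proves the upper bound in result 1, and in result 2 when $s\ge d/2$. For $s>d/2$, a small $\epsilon$ gives $O(n^{-1/2})$. ∎

### A.6. Proof of result 2: upper bound

Let $s<d/2$. Write $\xi_J=(\beta_J,g_J)$ and $f=\theta_0-g_J$. By bound (24), both $|\beta_J-\beta_0|$ and $\sup|f|$ are $O(k^{-s/d})$.

On each small cube, $f$ oscillates by at most $Ck^{-s/d}(k/k')^{\bar s/d}$. For $s\le1$ this holds because $g_J$ is constant there. For $s>1$, compare both $\theta_0$ and $g_J$ with a Taylor polynomial of $\theta_0$ on the large cube. Taylor's theorem and the equivalence of norms on polynomials give $|\nabla f|\le Ck^{-(s-1)/d}$.

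Averaging equation (23) over the surrogates gives
$$E(\hat r_i\mid W_i)=U_i^T(\beta_0-\beta_J)+f(Z_{ij})+O(k^{-2s/d}).$$
The matrix $\Sigma=E\hat\Sigma$ equals $k'\sum_B\mathrm{pr}(Z_j\in B)^2\mathrm{cov}(U\mid Z_j\in B)$, summed over small cubes. The density bounds and the covariate assumption give $\Sigma\ge cI$. Symmetrizing in $i$ and $i'$ replaces $f(Z_{ij})$ by half its difference within a small cube. Hence
$$E\hat u=\Sigma(\beta_0-\beta_J)+O\{k^{-s/d}(k/k')^{\bar s/d}+k^{-2s/d}\}.$$

Given the surrogates, $\hat\Sigma$ and $\hat u$ are second-order $U$-statistics. By Hoeffding's decomposition, their expected conditional variances are $O(1/n+k'/n^2)=O(k'/n^2)$. The conditional mean of $\hat u$ has variance $O(1/n)$, by the Efron–Stein argument of Appendix A.5. In particular, $\hat\Sigma$ has a bounded inverse except with probability $O(k'/n^2)$. The risk is therefore at most
$$C\{k^{-s/d}(k/k')^{\bar s/d}+k^{-2s/d}+k'^{1/2}/n\}.$$
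With our choices of $k$ and $k'$, each term is at most $Cn^{-(s+\bar s)/(d+2\bar s)+\epsilon}$. ∎

### A.7. Proof of result 3

*Lower bound.* Bounds (12) and (18) use only bounded marginal densities of the $Z_j$, so they remain valid. Take $h\le t_n$ with $nh^d\le\tau$ and
$$h\asymp\min\{n^{-(1+\epsilon)/d},\ (t_n^d/n)^{1/(2s+d)}\}.$$
This is possible because $\alpha\le1/(2s)$.

If $l\le L$ units form a component, their matching cubes lie within distance $Ct_n$ of each other. This has probability $O(t_n^{d(l-1)})$. Given these cubes, a specified forest of $l$ near pairs has probability $O\{(h/t_n)^{dl}\}$. Bound (13) is therefore replaced by $E(N_{\rm cyc})\le Cnh^dt_n^{-d}$. With $\Delta=\tau^2h^s$, we obtain $\Delta^2E(N_{\rm cyc})\le C\tau^4$. Inequalities (11) and (18) give the lower bound.

*Upper bound.* Take cubes of side $h$ as vertices and pairs as edges, allowing loops and multiple edges. Along a cycle of length $l$, order each pair so that its second member shares a cube with the first member of the next pair. Reversing a pair replaces $(X,Y)$ by $(-X,1-Y)$. If all the resulting $X$-values equal 1, the values of $\theta$ telescope and
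$$\frac{\mathrm{pr}(\text{all }Y=1\mid\text{covariates})}{\mathrm{pr}(\text{all }Y=0\mid\text{covariates})}=\exp\{l\beta+O(lh^s)\}.$$
This is the cancellation in Kolmogorov's cycle criterion for reversibility.

Suppose that $N$ edge-disjoint cycles of a common bounded length $l$ are chosen using the $Z$-values alone. Let $N_y$ count those in which every $X$ equals 1 and every $Y$ equals $y$. Given the $Z$-values, each count is a sum of independent indicators with probabilities bounded away from zero. So $l^{-1}\log\{(N_1+1)/(N_0+1)\}$, projected on a bounded interval containing $\mathcal B$, has risk $O(h^s+N^{-1/2})$.

First take $h^{-d}\asymp n^{1-\epsilon}$. While $n/2$ edges remain, some subgraph has minimum degree at least $cn^\epsilon$. Growing a tree from one of its vertices shows that it has a cycle of length $O(1/\epsilon)$. Removing such cycles successively gives $N\ge cn$ edge-disjoint cycles of a common length. The risk is $O(n^{-(1-\epsilon)s/d})$.

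Alternatively, take $h\asymp(t_n^d/n)^{1/(2s+d)}$ with $t_n/h$ an integer, and use loops only. Their number is binomial with mean of order $n(h/t_n)^d\asymp h^{-2s}$, so the risk is $O(h^s)$. The better of the two choices gives rate (10). ∎
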